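\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\etal}{\textit{et al.}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\BB}{\mathscr{B}}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically Good Linear Codes Attaining the Dual Distance Bound on Service Rates for Every Subset of Data Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a storage system based on a systematic linear code of length $n$ and dual distance $d^\perp\ge3$, the aggregate service rate of $t$ data objects is at most $t+(n-t)/(d^\perp-1)$. Yadav, Choudhary and Bhaintwal recently obtained equality from $(t+1)$-designs in the dual code, and their non-MDS examples reach $t=4$. We show that equality can hold for all subsets of data objects in one code, at constant rate and over any fixed finite field, including the binary field. For every prime power $q$ and every sufficiently large $k$, there is a systematic $q$-ary code of dimension $k$ and length $O_q(k)$, with minimum distance and dual distance linear in the length, whose service rate region is exactly the polytope of the First Dual Distance Bound. Its minimum-weight dual codewords do not support even a $2$-design. The construction is not explicit, and the rate is a very small constant. In the other direction, a code with $d^\perp\ge3$ that attains the bound for all subsets has rate at most $1/2$. If its dimension and dual distance are linear in the length, then it must also have exponentially many minimum-weight dual codewords.
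\end{abstract}

\section{Introduction}
A coded storage system can answer a request for a data object in several ways. It can read the server that holds the object, or it can read a group of other servers and decode. This freedom lets the system absorb uneven demand, although a decoded request occupies several servers at once. The \emph{service rate region} (SRR) records the net effect: it is the set of demand vectors that can be met without overloading a server \cite{Aktas}.

Exact descriptions of the SRR are known for some highly structured codes, such as simplex codes and many MDS codes \cite{Aktas,Geo,LyH}. For a general systematic $[n,k]$ code, Alfarano {\etal} \cite{Alfarano} enclosed the SRR in a polytope that depends only on $n$, $k$ and the dual distance $d^\perp$. This is the First Dual Distance Bound. It is exact for systematic MDS codes with $n\ge2k$ \cite{Aktas,Alfarano}, but such codes exist only over fields with more than $k$ elements \cite[Chap.~11]{Sloane}.

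Combinatorial designs give further cases of equality on parts of the polytope. Ly and Soljanin \cite{Ly} proved that a single data object reaches the rate $1+(n-1)/(d^\perp-1)$ if the minimum-weight dual codewords support a $2$-design. Choudhary {\etal} \cite{CYB} developed this approach for cyclic and LDPC codes. Yadav {\etal} \cite{YCB} then considered a set $I$ of $t$ data objects, whose maximum aggregate service rate satisfies
\begin{equation}\label{eq:bound}
\Big(\sum_{i\in I}\lambda_i\Big)^*\le t+\frac{n-t}{d^\perp-1}.
\end{equation}
They proved equality when $t\le\min\{d^\perp-1,n-d^\perp+1\}$ and the minimum-weight dual codewords support a $(t+1)$-design. These hypotheses allow $t=k$ only for MDS codes. The other families treated in \cite{YCB} have $t\le4$, and the authors name the shortage of designs of high strength as the limitation of their method. It is therefore natural to ask how many objects can attain \eqref{eq:bound} when the field is fixed and the storage overhead is bounded.

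This question turns out to be tied to a classical one on weight distributions. Kalai and Linial \cite{KL} conjectured that a binary linear code has only subexponentially many codewords of minimum weight. Ashikhmin {\etal} \cite{ABV} disproved the conjecture with algebraic geometry codes. We show that the dual of any code of positive rate and linear dual distance that attains \eqref{eq:bound} for all $I$ must have exponentially many such codewords. Their number is only part of the difficulty. For each $I$, the codewords that meet $I$ in a single position must also load all the other servers \emph{exactly} evenly.

In this paper, we construct codes that meet these requirements over every finite field. Section~\ref{sec:prelim} fixes the notation and states the external results that we use. In Section~\ref{sec:nec}, we assume $d^\perp\ge3$ and characterize equality in \eqref{eq:bound}. We deduce that equality for all subsets of size at most $t$ forces $t\le n-k$ (Theorem~\ref{thm:rate}). We also bound the proportion of $t$-subsets with equality, for $t\le k/2$, in terms of the number of minimum-weight dual codewords (Theorem~\ref{thm:count}). Section~\ref{sec:con} contains the main result (Theorem~\ref{thm:main}). For every $q$ and all sufficiently large $k$, it provides a systematic $[n,k,d]$ code over $\F_q$ with $n=O_q(k)$, $d>n/10$ and $d^\perp=\Omega_q(n)$ that attains \eqref{eq:bound} for all $2^k-1$ nonempty subsets. In fact, its SRR is the whole polytope of \cite{Alfarano}. To our knowledge, no family of positive rate over a fixed field was previously known to have either property. Both the length and the logarithm of the number of minimum-weight dual codewords are optimal up to factors depending only on $q$, the latter among codes with linear dimension and dual distance. Section~\ref{sec:end} lists some open problems.

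\section{Preliminaries and Notation}\label{sec:prelim}
In this section, we describe the storage model and collect two auxiliary results, one on function fields and one on expanders.

We write $[n]=\{1,\dots,n\}$, and $w_H(c)$ for the Hamming weight of a vector $c$. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1_S$ is the indicator vector of a set $S$. Let $\CC$ be an $[n,k,d]$ linear code over $\F_q$, where $n>k\ge2$, and let $d^\perp$ be the minimum distance of $\CC^\perp$. The supports of the codewords of weight $d^\perp$ in $\CC^\perp$ are called \emph{blocks}, and the set of blocks is denoted by $\BB$. They form a $t$-design if all $t$-subsets of $[n]$ lie in the same positive number of blocks.

Let $G$ be a \emph{systematic} generator matrix of $\CC$, so that its first $k$ columns are $\mathbf e_1,\dots,\mathbf e_k$. The columns correspond to $n$ servers of unit capacity. A set $R\subseteq[n]$ is a \emph{recovery set} for the $i$-th data object if the columns indexed by $R$ span a space containing $\mathbf e_i$. Let $\mathcal R_i(G)$ be the collection of minimal such sets. If $R\in\mathcal R_i(G)$ and $R\ne\{i\}$, then $i\notin R$ and $R\cup\{i\}$ is the support of a dual codeword, so $|R|\ge d^\perp-1$. Conversely, $B\setminus\{i\}\in\mathcal R_i(G)$ for every block $B$ containing $i$.

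\begin{definition}\cite{Aktas}
The SRR $\Lambda(\mathcal R(G))$ consists of the vectors $\boldsymbol\lambda\in\mathbb R_{\ge0}^k$ for which there are numbers $\lambda_{i,R}\ge0$ with
\[
\sum_{R\in\mathcal R_i(G)}\lambda_{i,R}=\lambda_i\quad(i\in[k]),\qquad
\sum_{i=1}^k\ \sum_{R\in\mathcal R_i(G):\,v\in R}\lambda_{i,R}\le1\quad(v\in[n]).
\]
The maximum of $\sum_{i\in I}\lambda_i$ over this region is denoted by $(\sum_{i\in I}\lambda_i)^*$.
\end{definition}

The SRR is convex, and decreasing a coordinate of one of its points to a nonnegative value gives another of its points. We call a nonempty set $I\subseteq[k]$ \emph{tight} if equality holds in \eqref{eq:bound} with $t=|I|$.

\begin{lemma}\cite[Thm.~4.6]{Alfarano}\label{lem:ddb}
If $G$ is systematic and $d^\perp\ge2$, then $\Lambda(\mathcal R(G))$ is contained in the polytope
\[
\Pi=\Big\{\boldsymbol\lambda\in\mathbb R_{\ge0}^k~\Big|~\sum_{i=1}^k\big(\min\{\lambda_i,1\}+(d^\perp-1)\max\{\lambda_i-1,0\}\big)\le n\Big\}.
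\]
\end{lemma}

For function fields we follow \cite{Stich}. The Riemann--Roch space of a divisor $\Delta$ is denoted by $\mathcal L(\Delta)$.

\begin{lemma}\cite{GS}\label{lem:tower}
For every prime power $r$ and every $\ell\ge1$, there is a function field with full constant field $\F_{r^2}$ that has genus at most $r^\ell$ and more than $(r-1)r^\ell$ rational places.
\end{lemma}

By the Hasse--Weil theorem, this function field has at most $(r+1)^{2r^\ell}$ divisor classes of each degree.

The next lemma is a standard consequence of expansion. We will use it to even out server loads.

\begin{lemma}\label{lem:flow}
For every even $g\ge4$, there is a multigraph on $g$ vertices that is a union of $16$ perfect matchings and has the following property. Let numbers $\beta_v\in[-2,2]$ with sum zero be assigned to the vertices. Then each edge can divide one unit between its two ends, in nonnegative shares, so that every vertex $v$ receives exactly $8+\beta_v$.
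\end{lemma}
\begin{proof}
By \cite[Thm.~1.1]{MSS}, some union of $16$ perfect matchings on $g$ vertices has second largest eigenvalue at most $2\sqrt{15}<8$. Hence at least $8|S|(g-|S|)/g\ge4\min\{|S|,g-|S|\}$ edges leave any vertex set $S$. The number of edges with at least one end in $S$ is therefore at least
\[
8|S|+2\min\{|S|,g-|S|\}\ge\sum_{v\in S}(8+\beta_v).
\]
By the max-flow min-cut theorem, the edges can meet all the demands $8+\beta_v$. The total demand $8g$ equals the number of edges, so every edge gives away its whole unit.
\end{proof}

\section{Necessary Conditions for Attaining the Upper Bound}\label{sec:nec}
In this section, we express tightness in terms of the blocks and derive two restrictions on codes with many tight subsets.

\begin{definition}
Let $I\subseteq[k]$ be nonempty. An \emph{$I$-partition} is a function $\phi:\BB\to\mathbb R_{\ge0}$ such that $|B\cap I|=1$ whenever $\phi(B)>0$, and
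\[
\sum_{B\ni v}\phi(B)=1\quad\text{for all }v\in[n]\setminus I.
\]
It is \emph{centered at} $i\in I$ if $B\cap I=\{i\}$ whenever $\phi(B)>0$.
\end{definition}

Summing over $v$ shows that every $I$-partition satisfies
\begin{equation}\label{eq:mass}
\sum_{B\in\BB}\phi(B)=\frac{n-|I|}{d^\perp-1}.
\end{equation}
The proof of \cite[Thm.~3]{YCB} in effect builds an $I$-partition from a design. The following lemma shows that every tight set arises from an $I$-partition.

\begin{lemma}\label{lem:crit}
Let $G$ be systematic, and let $d^\perp\ge3$.
\begin{enumerate}[(a)]
\item A nonempty set $I\subseteq[k]$ is tight if and only if an $I$-partition exists.
\item If an $I$-partition centered at $i$ exists whenever $i\in I\subseteq[k]$, then $\Lambda(\mathcal R(G))=\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given an $I$-partition $\phi$, assign rate $1$ to $\{i\}$ for each $i\in I$, and rate $\phi(B)$ to $B\setminus\{i\}$ whenever $B\cap I=\{i\}$. Every server has load $1$, and \eqref{eq:mass} gives equality in \eqref{eq:bound}.

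Conversely, take an allocation that attains \eqref{eq:bound}, and discard the requests for objects outside $I$. Let $s$ be the total rate on the singletons $\{i\}$, and let $s'$ be the total rate on the other recovery sets. The total load is at least $s+(d^\perp-1)s'$ and at most $n$. Thus
\[
(d^\perp-1)(s+s')\le n+(d^\perp-2)s\le n+(d^\perp-2)|I|,
\]
and tightness means that equality holds throughout. Since $d^\perp\ge3$, we get $s=|I|$, so the singletons fill the servers in $I$. Moreover, every other recovery set in use has size $d^\perp-1$, and every server has load $1$. These recovery sets avoid $I$, and their rates define an $I$-partition.

(b) By the allocation in (a), the vector $\mathbf 1_I+\frac{n-|I|}{d^\perp-1}\mathbf e_i$ lies in the SRR whenever $i\in I$. Let $\boldsymbol\lambda\in\Pi$, and put $x_j=\min\{\lambda_j,1\}$ and $y_j=\lambda_j-x_j$. If $\mathbf y=\mathbf 0$, the singletons serve $\boldsymbol\lambda$. Otherwise, choose a random set $I$ that contains each $j$ with probability $x_j$. Independently, choose $i$ with probability proportional to $y_i$. Then $i\in I$, because $y_i>0$ implies $x_i=1$. By convexity, the SRR contains the expected vector
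\[
\mathbf x+\frac{n-\sum_jx_j}{(d^\perp-1)\sum_jy_j}\,\mathbf y .
\]
The coefficient of $\mathbf y$ is at least $1$, since $\boldsymbol\lambda\in\Pi$. Hence $\boldsymbol\lambda$ lies in the SRR. Lemma~\ref{lem:ddb} gives the opposite inclusion.
\end{proof}

We first use this criterion to bound the code rate.

\begin{theorem}\label{thm:rate}
Let $G$ be systematic, let $d^\perp\ge3$, and let $t\le k$. If all nonempty subsets of $[k]$ of size at most $t$ are tight, then $t\le n-k$. In particular, if all nonempty subsets are tight, then $n\ge2k$.
\end{theorem}
\begin{proof}
If $t>n-k$, then a nontrivial combination of the first $t$ rows of $G$ vanishes in the last $n-k$ positions. Its support $I$ is a nonempty subset of $[t]$. A dual codeword is orthogonal to this combination, so its support cannot meet $I$ in exactly one point. Hence no $I$-partition exists, and $I$ is not tight.
\end{proof}

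The second restriction arises because the systematic servers outside $I$ must also be kept busy. This requires blocks that contain many systematic servers and yet meet $I$ only once.

\begin{theorem}\label{thm:count}
Let $G$ be systematic, let $d^\perp\ge3$, and let $1\le t\le k/2$. The proportion of $t$-subsets of $[k]$ that are tight is at most
\[
t\,|\BB|\exp\Big(-\frac{(t-1)(d^\perp-1)}{2n}\Big).
\]
\end{theorem}
\begin{proof}
Put $\gamma=(d^\perp-1)/(2n)$. Let $I$ be a tight $t$-subset with $I$-partition $\phi$. Then
\[
\sum_{B\in\BB}\phi(B)\,|B\cap([k]\setminus I)|=k-t\ge k/2,
\]
while $\sum_B\phi(B)\le n/(d^\perp-1)$ by \eqref{eq:mass}. So some block $B$ satisfies $|B\cap I|=1$ and $|B\cap[k]|\ge\gamma k$.

Now fix a block $B$ with $|B\cap[k]|\ge\gamma k$, and draw the $t$ elements of $I$ from $[k]$ uniformly without replacement. If $|B\cap I|=1$, then some $t-1$ of the draws miss $B$. This has probability at most $t(1-\gamma)^{t-1}\le te^{-\gamma(t-1)}$. A union bound over the blocks completes the proof.
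\end{proof}

Taking $t=\lfloor k/2\rfloor$, we obtain the following corollary.

\begin{corollary}\label{cor:exp}
Let $G$ be systematic, and let $d^\perp\ge3$. If all nonempty subsets of $[k]$ are tight, then
\[
|\BB|\ge\frac2k\exp\Big(\frac{(k-3)(d^\perp-1)}{4n}\Big).
\]
In particular, $|\BB|=2^{\Omega(n)}$ when $k=\Omega(n)$ and $d^\perp=\Omega(n)$.
\end{corollary}

\begin{example}
The self-dual Reed--Muller code $\mathrm{RM}(\nu,2\nu+1)$ has $n=2^{2\nu+1}$, $k=n/2$ and $d^\perp=\sqrt{2n}$. Its blocks are the affine flats of dimension $\nu+1$, which form a $3$-design \cite[Chap.~13]{Sloane}. There are at most $n^{\nu+2}$ of them. Let $\sqrt n\,(\log_2n)^2\le t\le k/2$. By Theorem~\ref{thm:count}, the proportion of tight $t$-subsets tends to zero as $\nu\to\infty$, for any choice of information set.
\end{example}

\section{Construction: Codes Attaining the Upper Bound for All Subsets}\label{sec:con}
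In this section, we prove the main result. We first prescribe a subcode of $\CC^\perp$ that contains all the blocks we need, and we then choose $\CC$ at random among the codes orthogonal to it.

Each prescribed block has a large part and a small part. The large part comes from an algebraic geometry code. It guarantees the dual distance, and its load is exactly uniform. The small part can be steered freely: we use it to reach the requested object, to avoid the rest of $I$, and to balance the remaining loads. Lemmas~\ref{lem:pairs}--\ref{lem:outer} prepare the large part, and Lemma~\ref{lem:module} attaches the small part.

Throughout, $q$ is fixed, $r$ is the least power of $q$ with $r\ge2^{10}$, and
\[
Q=r^2,\qquad K=4r,\qquad \varepsilon=\frac1{10\,Q^2\log_2q}.
\]
The following lemma starts from the pigeonhole argument over divisor classes of Ashikhmin {\etal} \cite{ABV}. Two further pigeonhole steps place the light words in one coset and arrange them in complementary pairs.

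\begin{lemma}\label{lem:pairs}
Let $\ell$ be sufficiently large, and put $M=(r-1)r^\ell$. There are an even integer $N_0$ with $0.3M\le N_0\le M$ and linear codes $A_0\subset A\subseteq\F_Q^{N_0}$ with the following properties.
\begin{enumerate}[(a)]
\item The nonzero words of $A$ have weight at least $N_0/2$, and those of $A_0$ have weight at least $N_0/2+r^\ell$.
\item Some coset $f_0+A_0$ in $A$ contains at least $2^{0.3M-1}$ disjoint pairs $\{f,f'\}$ of words of weight $N_0/2$ with complementary supports.
\end{enumerate}
\end{lemma}
\begin{proof}
In the function field of Lemma~\ref{lem:tower}, fix a set $\mathcal P_0$ of $M$ rational places and one more rational place $P_\infty$. Note that $M$ is even. We identify a subset of $\mathcal P_0$ with the sum of its places.

Choose a divisor class that contains the largest number of $(M/2)$-subsets of $\mathcal P_0$. By weak approximation, it contains a divisor $\Delta$ whose support avoids $\mathcal P_0$. For each subset $S$ in the class, choose a function $f_S\in\mathcal L(\Delta)$ with divisor $S-\Delta$. The subspace $\mathcal L(\Delta-r^\ell P_\infty)$ has at most $Q^{r^\ell}$ cosets in $\mathcal L(\Delta)$. Hence there is a family $\mathcal S$ of subsets whose functions lie in a single coset, with
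\[
|\mathcal S|\ge\binom M{M/2}(r+1)^{-4r^\ell}\ge\frac{2^{0.96M}}{M+1}\ge2^{0.95M}.
\]
Here we used $4\log_2(r+1)/(r-1)<0.04$.

For $(S,S')\in\mathcal S^2$, the pair $(S\cap S',S\mathbin{\triangle}S')$ takes at most $3^M$ values. So at least $2^{1.9M}3^{-M}\ge2^{0.3M}$ ordered pairs have the same intersection $S_0$ and the same symmetric difference $\mathcal P$. Put $N_0=|\mathcal P|=M-2|S_0|$. Each of these pairs is determined by $S\cap\mathcal P$. Therefore $N_0\ge0.3M$, and we obtain at least $2^{0.3M-1}$ disjoint unordered pairs.

The divisor $\Delta-S_0$ has degree $N_0/2$, and its support avoids $\mathcal P$. Let $A$ and $A_0$ be the evaluations at $\mathcal P$ of $\mathcal L(\Delta-S_0)$ and $\mathcal L(\Delta-S_0-r^\ell P_\infty)$, respectively. Counting zeros gives (a). The functions $f_S$ from our pairs lie in the first space. Their differences also lie in $\mathcal L(\Delta-r^\ell P_\infty)$, and hence in the second space. Finally, the zeros of $f_S$ and $f_{S'}$ in $\mathcal P$ are the complementary halves $S\setminus S_0$ and $S'\setminus S_0$. This proves (b).
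\end{proof}

We next pass to $\F_q$ and let the light words carry a message. Cosets with many light words, together with a random linear map that sends these words onto all messages, were used by Dumer {\etal} \cite{DMS}. The additional feature that we need is that the load is exactly uniform for \emph{each} message.

\begin{lemma}\label{lem:inner}
For every sufficiently large real $N_*$, there is an integer $N\in[N_*,KN_*]$ for which the following holds with
\[
a=\frac{q-1}{2q}N\in\mathbb Z,\qquad\kappa=\lfloor\varepsilon N\rfloor .
\]
There are a linear code $E\subseteq\F_q^N$ of dimension at most $N/4$ and linear maps $z:E\to\F_q$ and $L:E\to\F_q^\kappa$ with these properties.
\begin{enumerate}[(a)]
\item Every nonzero $c\in E$ satisfies $w_H(c)\ge a$. If also $z(c)=0$, then $w_H(c)\ge a+\kappa$.
\item For every $x\in\F_q^\kappa$, there is a probability distribution on
\[
\{c\in E~|~w_H(c)=a,\ z(c)=1,\ L(c)=x\}
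\]
under which each coordinate is nonzero with probability exactly $a/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pairs} with the least $\ell$ such that $0.3MQ(Q-1)\ge N_*$, and put $N=N_0Q(Q-1)$. Then $N_*\le N\le KN_*$.

\emph{Step 1: the code.} The coset $f_0+A_0$ contains words of weight $N_0/2$, so $f_0\notin A_0$. Let $\mathrm{Tr}$ be the trace from $\F_Q$ to $\F_q$. For $f\in A_0\oplus\F_qf_0$ and $h\in A$, define
\[
c(f,h)=\big(\mathrm{Tr}(\beta(\gamma f_j+h_j))\big)_{j\in[N_0],\ \beta\in\F_Q^*,\ \gamma\in\F_Q}\in\F_q^N,
\]
and let $E$ be the set of these words. Each nonzero value $\gamma f_j+h_j$ contributes $\omega=Q(q-1)/q$ to the weight, and $a=\omega(Q-1)N_0/2$.

If $f\ne0$, the weight is at least $\omega(Q-1)w_H(f)\ge a$. If moreover $f\in A_0$, it is at least $a+\omega(Q-1)r^\ell\ge a+N_0$. If $f=0$ and $h\ne0$, the weight is $\omega Q\,w_H(h)\ge a+\omega N_0/2\ge a+N_0$. In particular, the map $(f,h)\mapsto c(f,h)$ is injective. Let $z(c(f,h))$ be the coefficient of $f_0$ in $f$. Since $\kappa\le N_0$, part (a) follows. Also, $\dim E\le2N_0\log_qQ\le N/4$.

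Each pair $\{f,f'\}$ of Lemma~\ref{lem:pairs}(b) gives a \emph{packet} of $2Q$ words, namely $c(f,\gamma_0f)$ and $c(f',\gamma_0f')$ for $\gamma_0\in\F_Q$. These words have weight $a$ and satisfy $z=1$. For each $j$, exactly one of $f_j$ and $f'_j$ is nonzero. Hence every coordinate is nonzero in exactly $\omega$ words of the packet. Equivalently, the nonzero integer vectors
\[
v_c=2q\,\mathbf 1_{Supp(c)}-(q-1)\mathbf 1_{[N]}
\]
sum to zero over each packet. Fix $Z=\lceil2^{0.3N_0-1}\rceil$ disjoint packets. It suffices to find $L$ such that, for each $x$, some convex combination of the vectors $v_c$ with $L(c)=x$ is zero.

\emph{Step 2: removing outliers.} We use a volume argument of the kind used for outlier removal in \cite{DV}. Put $\theta=4N^3/Z$, which is less than $1$ for large $N$. Let $\Sigma=\sum_cv_cv_c^\top$, summed over the words of the remaining packets, and let $\Sigma^{-1}$ denote its inverse on its range. As long as some remaining word has $v_c^\top\Sigma^{-1}v_c>\theta$, delete the packet of that word and update $\Sigma$.

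The product of the nonzero eigenvalues of $\Sigma$ is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. It is at most $e^{N^2}$, since $\operatorname{tr}\Sigma\le2QZN(q+1)^2\le e^N$ for large $N$. After a deletion, the new matrix is at most $\Sigma-v_cv_c^\top$ in the positive semidefinite order. So a deletion that preserves the rank multiplies the product by at most $1-v_c^\top\Sigma^{-1}v_c<e^{-\theta}$. There are thus at most $N^2/\theta+1$ deletions at each rank, and at most $2N^3/\theta=Z/2$ in total.

We are left with a nonempty union $\mathcal F$ of packets. On the range of the final matrix $\Sigma$, the vectors $\tilde v_c=\Sigma^{-1/2}v_c$, for $c\in\mathcal F$, satisfy
\begin{equation}\label{eq:iso}
\sum_c\tilde v_c=0,\qquad\sum_c\tilde v_c\tilde v_c^\top=\mathrm{Id},\qquad\sum_c\|\tilde v_c\|^2\le N,\qquad\|\tilde v_c\|^2\le\theta .
\end{equation}

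\emph{Step 3: the map $L$.} Choose $L$ uniformly among the linear maps $E\to\F_q^\kappa$. Two distinct words of $\mathcal F$ are linearly independent, since both satisfy $z=1$. So the values $L(c)$, for $c\in\mathcal F$, are uniform and pairwise independent. For $x\in\F_q^\kappa$, put $\mathcal F_x=\{c\in\mathcal F~|~L(c)=x\}$ and
\[
\mu_x=q^\kappa\sum_{c\in\mathcal F_x}\tilde v_c,\qquad
\Sigma_x=q^\kappa\sum_{c\in\mathcal F_x}\tilde v_c\tilde v_c^\top .
\]
By \eqref{eq:iso}, their expectations are $0$ and $\mathrm{Id}$. Pairwise independence gives $\mathbb E\|\mu_x\|^2\le q^\kappa N$ and $\mathbb E\|\Sigma_x-\mathrm{Id}\|_F^2\le q^\kappa\theta N$, where $\|\cdot\|_F$ is the Frobenius norm. The choice of $\varepsilon$ gives $q^{2\kappa}\le2^{0.2N_0}$. Hence, for large $N$,
\[
\mathbb E\sum_{x}\big(\theta\|\mu_x\|^2+\|\Sigma_x-\mathrm{Id}\|_F^2\big)\le2q^{2\kappa}\theta N\le16N^42^{-0.1N_0}<\frac14 .
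\]
Fix $L$ for which the sum is less than $1/4$. Then every $\Sigma_x$ is invertible, with $\|\Sigma_x^{-1}\|<2$, and $\sqrt\theta\,\|\mu_x\|<1/2$. In particular, $\mathcal F_x$ is nonempty, and the numbers $\pi_c=1-\tilde v_c^\top\Sigma_x^{-1}\mu_x$ are positive for $c\in\mathcal F_x$. Finally,
\[
q^\kappa\sum_{c\in\mathcal F_x}\pi_c\tilde v_c=\mu_x-\Sigma_x\Sigma_x^{-1}\mu_x=0 .
\]
Thus $\sum_{c\in\mathcal F_x}\pi_cv_c=0$, and normalizing the $\pi_c$ gives the distribution in (b).
\end{proof}

A word of $E$ carries only $\kappa$ symbols, which is far less than its weight. On the other hand, every code has $k\ge d^\perp-1$ data objects. We bridge this gap with a code of constant length whose words of weight $4$ can address $m^2$ different batches of objects. It is derived from the tensor square of the usual two-query decoder of the Hadamard code; see \cite{KT} for such decoders.

\begin{lemma}\label{lem:outer}
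Let $m\ge1$ and $V=\F_q^{2m}\times\F_q^{2m}$. There are a linear code $O\subseteq\F_q^V$ and a linear map $s=(s_b)_{b\in[m]^2}:O\to\F_q^{m^2}$ with the following properties.
\begin{enumerate}[(a)]
\item Every nonzero $u\in O$ has weight at least $4$. If its weight is $4$, then exactly one $s_b(u)$ is nonzero.
\item For every $b\in[m]^2$, there is a probability distribution on the words $u\in O$ of weight $4$ with $s(u)=\mathbf e_b$ under which each coordinate is nonzero with probability $4/|V|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $b=(i,j)$, let $\alpha_b=\mathbf e_i+\mathbf e_{m+j}\in\F_q^{2m}$. Let $O$ consist of the arrays $u=(u_{\xi,\eta})$ whose row sums and column sums vanish and for which
\begin{equation}\label{eq:moment}
\sum_{(\xi,\eta)\in V}u_{\xi,\eta}\,\xi\eta^\top=\sum_bs_b(u)\,\alpha_b\alpha_b^\top
\end{equation}
for some scalars $s_b(u)$. The upper right $m\times m$ submatrix of \eqref{eq:moment} is $(s_{(i,j)}(u))_{i,j}$, so $s$ is well defined and linear. The upper left and lower right $m\times m$ submatrices are diagonal.

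Every nonzero row or column of $u$ has at least two nonzero entries. Thus a nonzero $u$ has weight at least $4$. If its weight is $4$, then it is a nonzero multiple of an array
\[
(\mathbf e_{\xi+\alpha}-\mathbf e_\xi)\otimes(\mathbf e_{\eta+\alpha'}-\mathbf e_\eta),\qquad\alpha,\alpha'\ne0 .
\]
In this case, the matrix \eqref{eq:moment} is a nonzero multiple of $\alpha\alpha'^\top$. Being symmetric, it is a nonzero multiple of $\alpha\alpha^\top$. The two diagonal submatrices force $\alpha$ to have at most one nonzero entry in each half. So at most one $s_b(u)$ is nonzero, and at least one is, since the matrix is nonzero. This proves (a). For (b), take $\alpha=\alpha'=\alpha_b$ and choose $(\xi,\eta)$ uniformly.
\end{proof}

We now combine the two codes. Let $N,a,\kappa$ be as in Lemma~\ref{lem:inner}, and note that $\kappa\le a$. Let $m,V$ be as in Lemma~\ref{lem:outer}. Suppose that $k$ and $p$ are positive integers with
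\begin{equation}\label{eq:fit}
k\le m^2\lfloor\kappa/2\rfloor,\qquad p+1\le\kappa .
\end{equation}
Put
\[
w=4a+p+1,\qquad\rho=\frac{|V|N}{4a},
\]
so that $N\le w\le5a\le3N$ and $1\le\rho\le|V|$.

\begin{definition}
A \emph{module} consists of a \emph{core} $H\subseteq[n]\setminus[k]$ of size $|V|N$ and pairwise disjoint nonempty \emph{lists} $T_0,\dots,T_p\subseteq[n]\setminus H$, such that the set $F=(T_0\setminus[k])\cup T_1\cup\dots\cup T_p$ has at most $\kappa/2$ elements.
\end{definition}

The next lemma shows that we may select one server from each list at will, without changing the load on the core.

\begin{lemma}\label{lem:module}
Assume \eqref{eq:fit}. For every module, there is a linear code $D\subseteq\F_q^n$ of dimension at most $|H|/4$, supported on $H\cup T_0\cup\dots\cup T_p$, with the following properties.
\begin{enumerate}[(a)]
\item Every nonzero word of $D$ has weight at least $w$, and has at least $4a$ nonzero entries in $H$.
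\item For every selection $(v_0,\dots,v_p)\in T_0\times\dots\times T_p$, there is a random word of $D$ whose support consists of $v_0,\dots,v_p$ and exactly $4a$ servers of $H$. It contains each server of $H$ in its support with probability $1/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $[k]$ into sets $X_b$, $b\in[m]^2$, each of size at most $\kappa/2$. Put $F_b=F\cup(T_0\cap X_b)$, so that $|F_b|\le\kappa$. Fix a server $o_j$ in each list $T_j$. For $c\in E$, define $\Phi_b(c)\in\F_q^n$ in two steps. First, write the first $|F_b|$ entries of $L(c)$ on $F_b$, in a fixed order, and zeros elsewhere. Then, for each $j$, adjust the entry at $o_j$ so that the entries on $T_j$ sum to $z(c)$. The map $\Phi_b$ is linear, and its values are supported on the lists.

Identify $H$ with $V\times[N]$. Consider the matrices $y\in\F_q^{V\times[N]}$ whose rows lie in $E$ and whose columns lie in $O$. Applying $s_b$ to each column gives a vector $s_b(y)$. It is a linear combination of the rows, so it lies in $E$. Let $D$ consist of the words
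\[
y+\sum_b\Phi_b(s_b(y)),
\]
where $y$ is written on $H$. Then $\dim D\le|V|\dim E\le|H|/4$.

(a) A nonzero word has $y\ne0$. By Lemma~\ref{lem:outer}(a), the matrix $y$ has at least four nonzero rows, each of weight at least $a$. If it has five or more, then its weight is at least $5a\ge w$.

Suppose that it has exactly four. Then its columns are proportional, since otherwise some nonzero word of $O$ would have weight at most $3$. By Lemma~\ref{lem:outer}(a), we can write $y=u\otimes c$ with $w_H(u)=4$, $s(u)=\mathbf e_b$ for some $b$, and $0\ne c\in E$. If $z(c)=0$, then $w_H(y)\ge4(a+\kappa)\ge w$. If $z(c)\ne0$, then $\Phi_b(c)$ has a nonzero entry in each list, and the total weight is at least $4a+p+1=w$.

(b) Choose $b$ such that $F_b$ contains $v_0,\dots,v_p$. Let $x\in\F_q^\kappa$ be the indicator vector of the selection within $F_b$, padded with zeros. Draw $c$ from Lemma~\ref{lem:inner}(b) for this $x$, and independently draw $u$ from Lemma~\ref{lem:outer}(b) for this $b$. Since $z(c)=1$, no adjustment occurs, and $\Phi_b(c)=\mathbf 1_{\{v_0,\dots,v_p\}}$. The word $u\otimes c+\Phi_b(c)$ has the required support. Each server of $H$ occurs in it with probability $(4/|V|)(a/N)=1/\rho$.
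\end{proof}

In the following theorem, we assemble a bounded number of modules into a code for which the First Dual Distance Bound is exact.

\begin{theorem}\label{thm:main}
For every prime power $q$, there are constants $C$ and $k_0$ with the following property. For every $k\ge k_0$, there is an $[n,k,d]$ linear code $\CC$ over $\F_q$, with a systematic generator matrix $G$, such that
\[
n\le Ck,\qquad d>n/10,\qquad d^\perp\ge n/C,\qquad\Lambda(\mathcal R(G))=\Pi,
\]
and, for every nonempty $I\subseteq[k]$,
\[
\Big(\sum_{i\in I}\lambda_i\Big)^*=|I|+\frac{n-|I|}{d^\perp-1}.
\]
Moreover, the supports of the minimum-weight codewords of $\CC^\perp$ do not form a $2$-design.
\end{theorem}
\begin{proof}
\emph{Step 1: parameters.} Fix $m=\lceil180K/\varepsilon\rceil$, so that $|V|=q^{4m}$ depends only on $q$. Let $k$ be large, and apply Lemma~\ref{lem:inner} with $N_*=3k/(\varepsilon m^2)$. Then
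\begin{equation}\label{eq:k}
60mN\le k\le\varepsilon m^2N/3 .
\end{equation}
Put
\[
p=\Big\lfloor\frac{\kappa}{40|V|}\Big\rfloor-1,\qquad J_1=\Big\lceil\frac kp\Big\rceil,\qquad g=4pJ_1,\qquad J_0=\Big\lceil\frac{9g}N\Big\rceil .
\]
For large $k$, the conditions \eqref{eq:fit} hold, and
\[
\frac{\varepsilon N}{41|V|}\le p\le\frac N{40},\qquad4k\le g\le8k,\qquad J_0\le\frac{10g}N .
\]
The length of the code will be $n=k+(J_0+33J_1)|V|N$. Since $J_1\le2k/p$, we obtain
\begin{equation}\label{eq:n}
8k\le n\le3000|V|^2k/\varepsilon\le1000\,m^2|V|^2N .
\end{equation}

\emph{Step 2: the modules.} Divide $[n]\setminus[k]$ into $J_0+33J_1$ consecutive intervals of length $|V|N$. These are the cores. Let $W$ be the union of the first $J_0$ cores, and call the other cores \emph{private}. Divide $W$ a second time, into $g$ consecutive intervals whose sizes differ by at most one. We call these intervals \emph{groups}. Each group has between $9|V|$ and $10|V|$ servers. Take the groups as the vertices of the multigraph of Lemma~\ref{lem:flow}. Each core belongs to one module, of one of three types.
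\begin{enumerate}[(I)]
\item There are $J_0$ modules with cores in $W$. In each, $T_0=[k]$, and $T_1,\dots,T_p$ are groups disjoint from the core.
\item Partition $[k]$ into $J_1$ sets of size at most $p$. Each such set $Y$ gets a module with a private core and $p+1$ groups $\Gamma_0,\dots,\Gamma_p$. Put $T_0=\Gamma_0\cup([k]\setminus Y)$. For $j\ge1$, the list $T_j$ consists of $\Gamma_j$ and, if $j\le|Y|$, the $j$-th element of $Y$.
\item Divide each of the $16$ perfect matchings into $2J_1$ sets of $p$ edges. Each of these $32J_1$ sets gets a module with a private core. Put $T_0=[k]$, and let $T_j$ be the union of the two groups joined by the $j$-th edge of the set.
\end{enumerate}
We choose the groups in types I and II to be all distinct. This can be done greedily: we need $J_0p+J_1(p+1)\le3g/4$ groups, and a core meets at most $N/9+2\le g/4$ groups. In every module, the lists are disjoint from each other and from the core, and $|F|\le20|V|(p+1)\le\kappa/2$. So Lemma~\ref{lem:module} applies.

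Let $\mathscr D$ be the sum of the resulting codes $D$. Then $\dim\mathscr D\le n/4$. Consider a sum of nonzero words from $j\ge1$ different modules. The cores are disjoint and avoid $[k]$. Each summand has at least $4a$ nonzero entries in its own core, and at most $\kappa/2$ other nonzero entries outside $[k]$. Hence the sum has at least
\[
j(4a-\kappa/2)\ge7ja/2
\]
nonzero entries outside $[k]$. This number is positive, and for $j\ge2$ it exceeds $w$. Consequently, no nonzero word of $\mathscr D$ is supported in $[k]$, the minimum distance of $\mathscr D$ is $w$, and each of its words of weight $w$ comes from a single module.

\emph{Step 3: the generator matrix.} Let $\mathscr X$ be the space of vectors supported in $[k]$, and put $\mathscr Z=(\mathscr D+\mathscr X)^\perp$. Then $\dim\mathscr Z\ge3n/4-k$. Since $\mathscr D\cap\mathscr X=\{0\}$, the projection of $\mathscr D^\perp$ to $[k]$ is surjective. For each $i\in[k]$ independently, choose the $i$-th row of $G$ uniformly among the words of $\mathscr D^\perp$ that project to $\mathbf e_i$. These words form a coset of $\mathscr Z$. The matrix $G$ is systematic, and it generates a code $\CC$ with $\mathscr D\subseteq\CC^\perp$.

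Let $h\in\F_q^n\setminus\mathscr D$. If $h=h'+x$ with $h'\in\mathscr D$ and $0\ne x\in\mathscr X$, then $Gh^\top=Gx^\top\ne0$. Otherwise, $h$ is not orthogonal to $\mathscr Z$, so $Gh^\top$ is uniform and $h\in\CC^\perp$ with probability $q^{-k}$. By \eqref{eq:k} and \eqref{eq:n}, the number of vectors of weight at most $w$ is at most
\[
\binom n{3N}q^{3N}\le\Big(\frac{qn}N\Big)^{3N}\le\big(1000\,m^2q^{8m+1}\big)^{3N}\le q^{30mN}\le q^{k/2}.
\]
Thus, with probability at least $1-q^{-k/2}$, every word of $\CC^\perp$ of weight at most $w$ lies in $\mathscr D$.

Next, the encoding of a nonzero message is uniform on a coset of $\mathscr Z$. There are at most $q^{H_q(0.1)n}\le q^{0.47n}$ vectors of weight at most $n/10$, where $H_q$ is the $q$-ary entropy function. Since $k\le n/8$, the probability that $d\le n/10$ is at most $q^{k+0.47n-(3n/4-k)}\le q^{-0.03n}$.

For large $k$, we may therefore fix $G$ such that $d>n/10$, $d^\perp=w$, and the blocks are exactly the supports of the words of weight $w$ in $\mathscr D$. Since $w\ge N$, the bounds on $n$ and $d^\perp$ follow from \eqref{eq:n}. A server in a private core occurs in only one module. So no block meets two private cores, and the blocks do not form a $2$-design.

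\emph{Step 4: the allocation.} Let $i\in I\subseteq[k]$. By Lemma~\ref{lem:crit}, it remains to find an $I$-partition centered at $i$.

Give each module of type II or III the rate $\rho$, and each module of type I the rate $\sigma\rho$, where $\sigma\in[0,1]$ is chosen below. In each module, we make a random selection from the lists and then draw a word as in Lemma~\ref{lem:module}(b). Let $\phi(B)$ be the sum, over the modules, of the rate times the probability that the word has support $B$. The \emph{load} of a server $v$ is $\sum_{B\ni v}\phi(B)$. Whatever the selections are, the cores contribute load $1$ to each server of a private core and load $\sigma$ to each server of $W$.

The selections are made as follows.
\begin{itemize}
\item From a list that contains $i$, always select $i$.
\item From a list $T_j=\Gamma_j\cup\{v\}$ of type II with $j\ge1$ and $v\in[k]\setminus I$, select $v$ with probability $1/\rho$. Otherwise, select a uniform server of $\Gamma_j$.
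\item From any other list of type I or II, select a uniform server of its group.
\item From a list of type III that corresponds to an edge, select one of its two groups, with probabilities chosen below. Then select a uniform server of that group.
\end{itemize}
Every module has exactly one list that contains $i$, and no other element of $I$ is ever selected. So $B\cap I=\{i\}$ whenever $\phi(B)>0$. Each $v\in[k]\setminus I$ is selected from exactly one list and has load $\rho\cdot(1/\rho)=1$.

It remains to give the servers of $W$ load $1$. Let $\tau_\Gamma(\sigma)$ be the total load that the lists of types I and II place on a group $\Gamma$. It is continuous in $\sigma$. It lies in $[0,\rho]$, since $\Gamma$ belongs to at most one such list. Consider the equation
\begin{equation}\label{eq:sigma}
8\rho g+\sum_\Gamma\tau_\Gamma(\sigma)=(1-\sigma)|W| .
\end{equation}
At $\sigma=0$, the left side is at most $9\rho g\le9|V|g\le|W|$. At $\sigma=1$, it is positive. So we can fix a solution $\sigma\in[0,1]$. Put
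\[
\beta_\Gamma=\frac{(1-\sigma)|\Gamma|-\tau_\Gamma(\sigma)}\rho-8 .
\]
By \eqref{eq:sigma}, these numbers sum to zero. Any two of them differ by at most $(1+\rho)/\rho\le2$, so they all lie in $[-2,2]$. Use the shares given by Lemma~\ref{lem:flow} as the probabilities for the edges. The lists then place total load
\[
\tau_\Gamma(\sigma)+\rho(8+\beta_\Gamma)=(1-\sigma)|\Gamma|
\]
on each group $\Gamma$, spread evenly over its servers. Together with the load $\sigma$ from the cores, each server of $W$ has load $1$. Hence $\phi$ is an $I$-partition centered at $i$.
\end{proof}

\begin{remark}
For fixed $q$, Theorems~\ref{thm:rate} and~\ref{thm:main} show that the shortest systematic code of dimension $k$ with $d^\perp\ge3$ in which every nonempty subset is tight has length $\Theta(k)$. By Corollary~\ref{cor:exp}, the dual of any code with the properties in Theorem~\ref{thm:main} has $2^{\Theta(n)}$ minimum-weight codewords. The exponentially large supply of light words in Lemma~\ref{lem:pairs} is therefore forced by the problem.
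\end{remark}

\begin{remark}
The constant $C$ produced by the proof is enormous, and we have not tried to reduce it. The theorem concerns the particular information set $[k]$ used in the construction. It makes no claim about other generator matrices of the same code.
\end{remark}

\section{Conclusion and future work}\label{sec:end}
In this paper, we showed that over every finite field there are asymptotically good systematic codes that attain the dual distance bound on the aggregate service rate for every subset of data objects. For these codes, the First Dual Distance Bound describes the entire SRR, although the minimum-weight dual codewords support no $2$-design. We also showed that, for $d^\perp\ge3$, attaining the bound for all subsets limits the rate to $1/2$. When the dimension and the dual distance are linear in the length, it further requires exponentially many minimum-weight dual codewords.

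The best asymptotic rate over a fixed field remains open. Our results place it between a small positive constant and $1/2$, and MDS codes reach $1/2$ when the field is allowed to grow. It would also be interesting to find an explicit construction, and to decide whether constant rate is possible over a fixed field when the dual distance is sublinear in the length.

\end{document}
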